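# Norm Bounds with Tight Constants Exist for the Laplacian Kernel in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Belkin, Ma and Mandal proved that a Gaussian kernel machine needs a nearly exponential norm to fit noisy labels. They noted that a generalization bound for noisy interpolation would need tight constants, and questioned whether one exists. We determine how far this objection extends to the other kernel in their experiments, the Laplacian. The dimension $d$ is large and fixed, and the sample size $n$ tends to infinity.

First, for every distribution on a compact domain, we show that all classifiers fitting the labels with margin one have clipped square loss at most $c\|f\|^2/n^{1+1/d}+o(\ln d/d)$, with an explicit $c$. Nothing is assumed about the features or the noise.

Second, suppose that the input density is at most a constant times the uniform one and that the Bayes risk is at least a positive constant. At the minimum norm interpolant, our bound then equals the Bayes risk times $1+(1+o(1))\ln d/d$. No increasing function of the norm that bounds the loss of all interpolants can improve the coefficient of $\ln d/d$.

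Under the same conditions, the best such bound on the classification error is twice the error of the nearest neighbor rule, up to $O(\ln d/d)$. At high noise the objection is therefore right for classification error and wrong for square loss.

## 1 Introduction

A norm-based generalization bound reads two numbers from a trained classifier, its training loss and its norm, and returns a guarantee on the test loss. If the classifier fits noisy labels exactly, the first number is zero. The norm must then account for the entire Bayes risk, and at high noise a superfluous factor of two makes the guarantee useless.

Belkin, Ma and Mandal [BMM18] identified this difficulty. In their experiments, Gaussian and Laplacian kernel interpolants stay near the Bayes risk at very high noise. For the Gaussian kernel they proved that fitting noise with a margin requires norm at least $Ae^{Bn^{1/d}}$. Every bound of the form

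$$C_1+C_2\|f\|^\alpha/n^\beta \tag{1}$$

with $C_2,\alpha>0$ then diverges. They left open whether any complexity-based bound has constants tight enough to describe their experiments.

Later work found further obstacles [NK19, BL21] and some positive answers. Zhou, Sutherland and Srebro [ZSS20] and Koehler et al. [KZSS21] obtained tight norm bounds for interpolants in linear regression. Zhou et al. [ZDKS23] extended them to losses with a Lipschitz square root. These results are the closest to ours. They rely on Gaussian features, and [ZDKS23] shows that the Gaussian bound can fail for other features. The distribution-free bounds of [SST10] lose constants and logarithmic factors. For random feature models, Yang, Bai and Mei [YBM21] computed a gap between uniform bounds and the true risk.

For Laplacian and Sobolev kernels in fixed dimension, interpolants are known to have polynomial norm and to be inconsistent [RZ19, HHLS23, KSNM26]. Those estimates contain unspecified dimension-dependent factors, so they do not decide the question about constants. We settle it for the Laplacian kernel in large fixed dimension, as $n\to\infty$. Write $L^*$ for the Bayes risk under square loss, and put

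$$\varepsilon=(\ln d)^{5/6}/d .$$

- **A bound with a tight constant.** Take a compact domain of unit volume, a bandwidth $\sigma$ and any distribution. With probability tending to one, every $f$ that fits the labels with margin one has clipped square loss at most
$$\frac{\kappa_d\|f\|^2}{\sigma n^{1+1/d}}+O(\varepsilon),$$
where $\kappa_d\to\sqrt e/\pi$ is explicit (Theorem 1). This has the form (1). If the input density is bounded by a constant, its value at the minimum norm interpolant is $L^*(1+\ln d/d)+O(\varepsilon)$ (Theorem 2).

- **Matching lower bounds.** We construct interpolants that attain the bound (Theorem 3). Hence, for bounded densities and $L^*$ bounded below, no monotone norm bound valid for all interpolants certifies less than $L^*(1+\ln d/d)-O(\varepsilon)$. For classification error, the best certifiable value is $L^*+O(\ln d/d)$ (Corollary 2).

Three aspects of these results deserve comment.

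**The loss function matters.** Suppose that deterministic labels are flipped with probability $\eta<1/2$. Then $L^*=4\eta(1-\eta)$, twice the limiting nearest neighbor error [CH67]. For large $d$, a norm bound on classification error is worse than random guessing once $\eta>(1-2^{-1/2})/2\approx0.146$. The square loss bound remains nearly exact for every $\eta$. Comparing it with $L^*$ shows that the classification error is in fact nearly optimal, both for the interpolant and for the hard-margin SVM (Corollary 1).

**What replaces Gaussian features.** We split the spectrum into bands, as is usual in work on benign overfitting [BLLT20, KZSS21]. The low band has small dimension, and the high band acts on the sample almost like a diagonal matrix. The middle band determines the coefficient of $\ln d/d$, and symmetrization loses a constant there. We avoid that loss by combining a Gaussian PAC-Bayes perturbation, in the manner of [LS02, AC11], with chaining for the smoothing error.

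**Scope.** The sample size at which the bound takes effect depends on $d$ and on the distribution. This differs from [BL21], where a bound must hold for all distributions at each sample size. We have not computed the absolute constants, and make no numerical claim about the datasets of [BMM18].

## 2 Setup

Let $\Omega\subset\mathbb R^d$ be compact with volume one. Any positive volume reduces to this by rescaling. The data $(x_i,y_i)_{i\le n}$ are drawn independently from a distribution $P$ on $\Omega\times\{-1,1\}$ with marginal $P_X$. We write $PF$ and $P_nF$ for population and sample means, $\|\cdot\|_2$ for the $L^2(P)$ norm, and $|\cdot|$ for the Euclidean norm.

Let $m(x)=\mathbb E[y\mid x]$, and let $[f]$ be $f$ clipped to $[-1,1]$. Define

$$L(f)=P([f]-y)^2=L^*+P([f]-m)^2,\qquad L^*=P(1-m^2),\qquad \hat L(f)=P_n(1-yf)_+^2 .$$

The classification error $\operatorname{err}(f)=P(\operatorname{sign}f\ne y)$, with minimum $\operatorname{err}^*$, satisfies

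$$\operatorname{err}(f)\le L(f),\qquad \operatorname{err}(f)-\operatorname{err}^*\le\sqrt{L(f)-L^*}. \tag{2}$$

The Laplacian kernel is $K(x-x')=e^{-|x-x'|/\sigma}$. With the convention $\hat f(\omega)=\int fe^{-2\pi i\omega\cdot x}dx$, its RKHS $\mathcal H$ has norm $\|f\|^2=\int|\hat f|^2/S$, where

$$S(\omega)=\frac{\Gamma(\frac{d+1}2)}{\pi^{(d+1)/2}}\,\frac{(2\pi\sigma)^{-1}}{((2\pi\sigma)^{-2}+|\omega|^2)^{(d+1)/2}} .$$

Let $V_d$ be the volume of the unit ball. Our measure of complexity is

$$B(f)=\frac{T\|f\|^2}{n},\qquad T=\frac{\kappa_d}{\sigma n^{1/d}},\qquad \kappa_d=\frac{\Gamma(\frac{d+1}2)\,(d^2V_d)^{1/d}}{\pi^{3/2}\,\Gamma(\frac d2)} .$$

**Frequency bands.** Index frequencies by $u(\omega)=V_d|\omega|^d/n$, the number of lower modes per data point. Let $S_0\ge S$ be obtained by deleting $(2\pi\sigma)^{-2}$ from the denominator. Then $S/S_0\to1$ as $|\omega|\to\infty$, and

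$$S_0(\omega)=\frac{T}{ndu}(d^2u)^{-1/d}\ \text{ at } u=u(\omega),\qquad \int_{u(\omega)>u}S_0=T(d^2u)^{-1/d}. \tag{3}$$

For an interval $I$, let $K_I$ have spectral density $S\mathbf 1_{u(\omega)\in I}$. Its RKHS is the subspace of $\mathcal H$ with spectrum in that band. On this subspace $\int f^2dx\le(\sup_IS)\|f\|^2$. Disjoint bands are orthogonal.

For any kernel $k$, let $\lambda(k)=\sup\|h\|_2^2/\|h\|_k^2$. This is also the norm of its integral operator on $L^2(P_X)$.

**Interpolated and overfitted classifiers.** A function *interpolates* if $f(x_i)=y_i$ for all $i$, and *overfits* if $y_if(x_i)\ge1$ for all $i$. We denote the minimum norm interpolant by $f^*$. The hard-margin SVM is the overfitting function of minimum norm.

**Conventions.** Throughout, $d$ exceeds an absolute constant, and $d,\sigma,\Omega,P$ are fixed as $n\to\infty$. "With high probability" means with probability tending to one. Constants $C$ are absolute unless a dependence is stated. We write $O_1(\delta)$ for a random variable whose expected absolute value is at most $C\delta$ for all large $n$. The lemmas are proved in the appendices.

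**Lemma 1.** *Fix a cube $Q$ and $u>0$. For large $n$ there is a linear space of dimension at most $8\operatorname{vol}(Q)un$ that approximates every $f\in\mathcal H$ with spectrum in $\{u(\omega)\le u\}$ to within $n^{-2}\|f\|$, uniformly on $Q$.*

## 3 A Norm Bound with a Tight Constant Holds for Every Distribution

**Theorem 1.** *For every $P$, with high probability, all $f\in\mathcal H$ satisfy*

$$\sqrt{L(f)}\le\sqrt{\hat L(f)}+\sqrt{B(f)+C\varepsilon}.$$

*In particular, $L(f)\le B(f)+C\varepsilon$ for every $f$ that overfits.*

We begin with the decomposition into three bands. Put $\theta=1-d^{-3/d}\le3\ln d/d$.

**Lemma 2.** *There is a fixed set $A$ with $P_X(A)\ge1-d^{-2}$ for which the following holds for large $n$. There are a linear space $W$ of dimension at most $C\varepsilon^2n$ and kernels $K_1,K_2$, all independent of the sample, such that*

$$K_1(x,x)\le\theta T,\qquad K_2(x,x)\le(1-\theta)T,\qquad n\lambda(K_1)\le\frac{2T}{d\varepsilon^2},\qquad n\lambda(K_2)\le\frac{2T}{d^2}.$$

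*Every $f$ with $B(f)\le4$ equals $p+g+h$ on $A$, up to a uniform error $o(1)$. Here $p\in W$, and the numbers $b_1=T\|g\|_{K_1}^2/n$ and $b_2=T\|h\|_{K_2}^2/n$ satisfy $b_1+b_2\le B(f)+1/d$.*

The high band can fit the sample only as far as its diagonal allows.

**Lemma 3.** *Fix $0<\delta\le1$. If $k(x,x)\le t$ and $n\lambda(k)\le t\delta^2$, then with high probability*

$$P_n\min(h^2,9)\le t\|h\|_k^2/n+C\delta\qquad\text{for all }h.$$

For the two lower bands we first record an estimate with a loose constant.

**Lemma 4.** *Let $\dim W\le C\varepsilon^2n$ and $k(x,x)\le t$, and put $r(g)=\|g\|_k\sqrt{t/n}$. Let $\Delta$ be Lipschitz and a difference of two monotone functions with values in $[0,9]$. For any fixed function $w$ and any $r\ge0$,*

$$\sup_{p\in W,\ r(g)\le r}\big|(P-P_n)\Delta(y(p+g+w))\big|\le C(\varepsilon+r\operatorname{Lip}\Delta),$$

*both in expectation and with high probability.*

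To sharpen it we use a smooth loss. Define

$$\psi(z)=\begin{cases}(1-z)_+&z\ge-1,\\ 3-(z+3)^2/4&-3\le z\le-1,\\ 3&z\le-3,\end{cases}\qquad \varphi=\psi^2 .$$

The function $\psi$ is nonincreasing and 1-Lipschitz, $\varphi'$ is 3-Lipschitz, and

$$\min(2,(1-z)_+)\le\psi(z)\le(1-z)_+ .$$

Thus $L(f)\le P\varphi(yf)$ and $P_n\varphi(yf)\le\hat L(f)$.

**Proposition 1.** *Let $W,k,r(\cdot)$ be as in Lemma 4. Fix $v\le1$ and $r_0$ with $\max(r_0,\varepsilon)\le v^2$. With high probability, for all $p\in W$ and all $g$ with $r(g)\le r_0$ and $\|g\|_2\le v$,*

$$(P-P_n)\varphi(y(p+g))\le2r(g)\sqrt{P\varphi(y(p+g))}+C(r_0\sqrt v+\varepsilon).$$

*Proof.* Adding the kernel $\sqrt{t-k(x,x)}\sqrt{t-k(x',x')}$ does not increase norms, so we may assume $k(x,x)=t$. Let $\gamma$ be a centered Gaussian process with covariance $vk/t$. Put $\varphi_v(z)=\mathbb E\varphi(z+\sqrt vG)$, where $G$ is standard normal, and

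$$F_{p,w}=\varphi(y(p+w))-\varphi(yp).$$

Since $y\gamma(x)$ has law $N(0,v)$,

$$\varphi(y(p+g))=\mathbb E_\gamma F_{p,g+\gamma}+\varphi(yp)+(\varphi-\varphi_v)(y(p+g)).$$

The function $\varphi-\varphi_v$ is $3\sqrt v$-Lipschitz. By Lemma 4, the last two terms contribute at most $C(r_0\sqrt v+\varepsilon)$ to $P-P_n$. It remains to treat the first.

*Exponential moments.* By the covering estimate (10) in Appendix A, we can partition $W$ into $N$ cells $W_j$, with $\ln N\le C\varepsilon^2n/v$, so that within a cell the functions $\psi(yp)$ differ by at most $v$ in $L^2(P)$. Define

$$Z_j(w)=\sup_{p\in W_j}n(P-P_n)F_{p,w},\qquad s_j(w)=\sup_{p\in W_j}\|F_{p,w}\|_2 .$$

Lemma 4 with $r=0$ gives $\mathbb EZ_j(w)\le C\varepsilon n$. The centered summands are bounded by 18, so Bousquet's inequality [Bou02] states that for $\beta\ge0$,

$$\ln\mathbb Ee^{\beta(Z_j-\mathbb EZ_j)}\le(ns_j^2+36\,\mathbb EZ_j)\frac{e^{18\beta}-18\beta-1}{18^2}.$$

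For $\beta\le\sqrt v$, it follows that

$$\ln\mathbb Ee^{\beta Z_j(w)}\le\Gamma_j(\beta,w):=\tfrac12(1+C\sqrt v)\beta^2ns_j(w)^2+C\beta\varepsilon n .$$

By Markov's inequality, with probability at least $1-1/n$,

$$\mathbb E_\gamma e^{\beta Z_j(\gamma)-\Gamma_j(\beta,\gamma)}\le n^2N \tag{4}$$

for all $j$ and all $\beta\in\{i\sqrt v/n:1\le i\le n\}$.

*The variance.* Take $p\in W_j$ and $g$ as in the statement. Put $a^2=P\varphi(y(p+g))\le9$ and $\bar w=\min(|w|,3)$. From $|F_{p,w}|\le2\psi(yp)\bar w+\bar w^2$ and the choice of cells,

$$s_j(w)\le2\|\psi(yp)\bar w\|_2+6v+\|\bar w^2\|_2 .$$

For $w=g+\gamma$ we have $\bar w\le|g|+|\gamma|$ and $\bar w^2\le6|g|+2\gamma^2$. Also,

$$\mathbb E_\gamma\|\psi(yp)\gamma\|_2^2=v\|\psi(yp)\|_2^2\le v(a+v)^2,\qquad \mathbb E_\gamma\|\gamma^2\|_2^2=3v^2 .$$

Therefore $(1+C\sqrt v)\,\mathbb E_\gamma s_j(g+\gamma)^2\le4v(a+C'\sqrt v)^2$.

*Change of measure.* The relative entropy of the law of $g+\gamma$ with respect to that of $\gamma$ is at most $nr(g)^2/(2v)$. Apply the inequality $\mathbb E_\nu U\le\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^U$ to (4). For an absolute $C_1\ge1$, this gives

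$$(P-P_n)\mathbb E_\gamma F_{p,g+\gamma}\le\frac{\mathbb E_\gamma Z_j(g+\gamma)}n\le\frac{(r(g)+C_1\varepsilon)^2}{2v\beta}+2v\beta(a+C_1\sqrt v)^2+C\varepsilon .$$

The right side is smallest at

$$\beta=\frac{r(g)+C_1\varepsilon}{2v(a+C_1\sqrt v)}\le\sqrt v .$$

This value is bounded below independently of $n$, so rounding it to the grid costs $o(1)$. The minimum is at most $2r(g)a+C(r_0\sqrt v+\varepsilon)$. ∎

*Proof of Theorem 1.* Since $L\le4$, we may assume $B(f)\le4$. Decompose $f$ by Lemma 2, and put

$$a^2=P\varphi(y(p+g)),\qquad \hat a^2=P_n\varphi(y(p+g)),\qquad r=\sqrt{\theta b_1}.$$

We have $\|h\|_2^2\le2b_2/d^2$ and $P_X(A^c)\le d^{-2}$. Since $\psi$ is 1-Lipschitz and bounded by 3,

$$\sqrt{L(f)}\le a+C/d .$$

The same argument on the sample, using Lemma 3 for $K_2$ with $\delta=2/d$, gives

$$\hat a\le\sqrt{\hat L(f)}+\sqrt{(1-\theta)(b_2+C/d)}. \tag{5}$$

Apply Lemma 4 with $k=K_1$ and $t=\theta T$, at finitely many radii spaced $\varepsilon$ apart. Simultaneously for all $f$ under consideration, we obtain $a^2\le\hat a^2+C_0r+C\varepsilon$, with $C_0$ absolute.

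If $b_1\ge C_0^2\theta$, then $C_0r\le b_1$, and (5) implies

$$a\le\sqrt{\hat L(f)}+\sqrt{b_1+b_2+C\varepsilon}. \tag{6}$$

If $b_1<C_0^2\theta$, then $r\le r_0:=C_0\theta$ and

$$\|g\|_2^2\le\frac{2b_1}{d\varepsilon^2}\le6C_0^2(\ln d)^{-2/3}=:v^2 .$$

For large $d$, Proposition 1 applies, and $r_0\sqrt v+r_0^2\le C\varepsilon$. It gives $(a-r)^2\le\hat a^2+C\varepsilon$. By (5),

$$a\le\sqrt{\hat L(f)}+\sqrt{(1-\theta)(b_2+C\varepsilon)}+\sqrt{\theta b_1}.$$

The Cauchy–Schwarz inequality again yields (6).

Finally, $b_1+b_2\le B(f)+1/d$. The remaining additive term $C/d$ can be absorbed under the square root, because $B(f)\le4$. ∎

## 4 The Bound Nearly Equals the Bayes Risk

In this section $P_X$ has a density bounded by $D$, and constants may depend on $D$. The conditional law of the labels is arbitrary.

Put $T_u=K_{(u,\infty)}(0)$ and $k_u=K_{(u,\infty)}/T_u$. By (3) and Plancherel's theorem,

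$$\frac T{T_u}\to(d^2u)^{1/d},\qquad n\int k_u^2\,dx\to\frac1{d(d+2)u},\qquad n\sup\hat k_u\to\frac1{du}.$$

Hence, for large $n$,

$$|k_u|\le1,\qquad \sup_xn\|k_u(x-\cdot)\|_2^2\le\frac D{d^2u},\qquad n\lambda(k_u)\le\frac{2D}{du}. \tag{7}$$

Abbreviate $k=k_u$, $k'=k_{d^2}$ and $k_{ij}=k(x_i-x_j)$. Let $M$ and $M'$ be the Gram matrices of $k$ and $k'$ with their diagonals set to zero.

We first need a way to correct small residuals exactly. Bump functions serve this purpose in [RZ19]. Here the constant must be independent of $d$.

**Lemma 5.** *For large $n$ there is a function $\phi\ge0$, with $n\int\phi\le C2^{-d}$, that has the following property. Any values $w_i$ at distinct points $x_i$ are taken by some $h\in\mathcal H$ whose support has volume at most $2^{-d}$ and which satisfies*

$$B(h)\le\frac Cn\sum_iw_i^2\Big(1+\sum_{j\ne i}\phi(x_i-x_j)\Big).$$

Suppose that the pairs $(x_i,w_i)$ are exchangeable. Taking expectations, and using $|k'|\le1$ and $\mathbb E(k'_{12})^2\to0$, we obtain

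$$\mathbb E[w_1^2\mid x_1,x_2]\le G(x_1)+C(k'_{12})^2,\quad PG\le Cd^{-2}\quad\Longrightarrow\quad B(h)=O_1(d^{-2}). \tag{8}$$

**Proposition 2.** *Fix $d^{-2}\le u\le1$. Let $\xi_i=y_i-m(x_i)$, $z=M\xi$ and $h_1=\sum_i\xi_ik(\cdot-x_i)$. There is an interpolant $f_u$ such that*

$$B(f_u)=(d^2u)^{1/d}L^*+d^{4/d}|z|^2/n+O_1(1/d),$$

$$P\min\big((f_u-m-h_1)^2,4\big)=O_1(d^{-2}).$$

*Moreover, $\mathbb E|z|^2/n$ and $\mathbb E\|h_1\|_2^2$ are at most $D/(d^2u)$.*

*Proof.* Given the inputs, the $\xi_i$ are independent and centered, with variance at most one. Together with (7), this proves the last assertion and shows that $\xi^Tz/n\to0$ in $L^2$.

Put $h_2=-\sum_iz_ik'(\cdot-x_i)$ and $w=M'z$. Then $(h_1+h_2)(x_i)=\xi_i-w_i$. We claim that

$$\mathbb E[w_1^2\mid x_1,x_2]\le\sum_l\mathbb E[(M'M)_{1l}^2\mid x_1,x_2]\le C\big((k'_{12})^2+d^{-2}\big). \tag{9}$$

The first inequality follows by averaging over the labels. For the second, write

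$$(M'M)_{1l}=k'_{12}k_{2l}\mathbf 1_{l\ne2}+U_l,\qquad U_l=\sum_{j\ge3,\ j\ne l}k'_{1j}k_{jl}.$$

By (7), the first terms contribute at most $C(k'_{12})^2$. Given $x_1,x_2,x_l$, the summands of $U_l$ are i.i.d. Its conditional second moment is therefore at most

$$n\int k'(x_1-x)^2k(x-x_l)^2\,dP_X(x)+\Big(n\int k'(x_1-x)k(x-x_l)\,dP_X(x)\Big)^2 .$$

For $l=1,2$ this is at most $Cd^{-4}$. Integrating over $x_l$ and summing over $l\ge3$ gives at most

$$Cd^{-4}+(n\lambda(k))^2\,n\|k'(x_1-\cdot)\|_2^2\le Cd^{-2}.$$

This proves (9). In particular, $\mathbb E|w|^2/n\le Cd^{-2}$.

Since $\langle k(\cdot-x),k'(\cdot-x')\rangle=k'(x-x')/T_u$, expanding the norm gives

$$B(h_1+h_2)=\frac T{T_u}\,\frac{|\xi|^2-\xi^Tz-2\xi^Tw}n+\frac T{T_{d^2}}\,\frac{|z|^2+z^Tw}n .$$

Here $|\xi|^2/n\to L^*$, and the terms containing $w$ are $O_1(1/d)$. The second summand is $B(h_2)=O_1(1)$. Thus (3) gives $\|h_2\|_2^2\le DB(h_2)/d^3=O_1(d^{-3})$.

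Choose a fixed $m_0\in C_c^\infty$ with $\|m-m_0\|_2\le1/d$, and note that $B(m_0)\to0$. Use Lemma 5 to obtain $h_3$ with values $w_i+(m-m_0)(x_i)$. By (8) and (9), $B(h_3)=O_1(d^{-2})$.

The function $f_u=m_0+h_1+h_2+h_3$ interpolates. The triangle inequality for $\sqrt B$ gives the formula for $B(f_u)$. The second estimate follows because the support of $h_3$ has probability at most $D2^{-d}$. ∎

**Theorem 2.** *If $P_X$ has a density bounded by $D$, then*

$$B(f^*)=d^{1/d}L^*+O_1(1/d),\qquad L(f^*)=L^*+O_1(\varepsilon).$$

*Proof.* Take $u=1/d$. Proposition 2 gives

$$B(f^*)\le B(f_u)=d^{1/d}L^*+O_1(1/d).$$

For the first assertion it therefore suffices to prove $\mathbb EB(f^*)\ge d^{1/d}L^*-C/d$.

Cover $\Omega$ by finitely many disjoint cubes of total volume at most two. By Lemma 1, a space of dimension $q\le16n/d$ approximates the band below $u$ on $\Omega$. Let $\Pi$ be the projection in $\mathbb R^n$ orthogonal to the sample values of this space, and put $\alpha=\Pi\xi$.

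Let $f_>$ be the part of $f^*$ above $u$. Then

$$\Big|\sum_i\alpha_if_>(x_i)-\alpha^Ty\Big|\le2\|f^*\|/n,$$

and the right side tends to zero in mean. Expanding $\|f_>-\sum_i\alpha_ik(\cdot-x_i)\|^2\ge0$ gives

$$T_u\|f^*\|^2\ge2\sum_i\alpha_if_>(x_i)-|\alpha|^2-\alpha^TM\alpha .$$

Let $\Sigma$ be the diagonal matrix of conditional label variances. Given the inputs, both $\alpha^Ty$ and $|\alpha|^2$ have mean $\operatorname{tr}\Pi\Sigma\ge\operatorname{tr}\Sigma-q$. Since $M$ has zero diagonal, the conditional mean of $\alpha^TM\alpha$ is

$$\operatorname{tr}\big((\Pi\Sigma\Pi-\Sigma)M\big)\le2\sqrt q\,\|M\|_F .$$

By (7), $\mathbb E\|M\|_F^2\le Dn/d$. Thus $\mathbb ET_u\|f^*\|^2/n\ge L^*-C/d$. Since $T/T_u\to d^{1/d}$, the first assertion follows.

The function $e=f^*-f_u$ vanishes on the sample, so it is orthogonal to $f^*$. Hence $B(e)=B(f_u)-B(f^*)=O_1(1/d)$. Take $\chi\in C_c^\infty$ equal to one on $\Omega$. Apply Theorem 1 to $\chi+e$ and $\chi-e$, using the same inputs and all labels equal to one. Adding the two bounds gives $P\min(e^2,4)=O_1(\varepsilon)$. By Proposition 2,

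$$0\le L(f^*)-L^*\le P\min\big((f^*-m)^2,4\big)=O_1(\varepsilon).\qquad∎$$

Theorems 1 and 2, together with (2), give a common guarantee for overfitted and interpolated classifiers.

**Corollary 1.** *Suppose that $P_X$ has a density bounded by $D$. Uniformly over all overfitting $f$ with $\|f\|\le\|f^*\|$, including the hard-margin SVM,*

$$L(f)\le L^*+O_1(\ln d/d),\qquad \operatorname{err}(f)\le\operatorname{err}^*+O_1\big(\sqrt{\ln d/d}\big).$$

**Remark.** The heuristic calculation in [MSA+22] predicts an excess risk of $L^*/d$ for $f^*$. We need only the weaker estimate in Theorem 2. It shows that the term $L^*\ln d/d$ is slack in the bound.

## 5 No Norm Bound Does Better

We now construct interpolants for which there is no such slack.

**Theorem 3.** *(a) Let $0<b_0\le b\le d^{1/d}$. There are a distribution with uniform marginal on $\Omega$ and interpolants $f$ such that, with constants depending only on $b_0$,*

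$$B(f)=b+O_1(\varepsilon),\qquad L(f)=b+O_1(\varepsilon).$$

*(b) Let $0<b\le1$. There are a distribution with uniform marginal on $\Omega$ and interpolants $f$ such that*

$$B(f)=b+O_1(\ln d/d),\qquad \operatorname{err}(f)=b+O_1(1/d).$$

*Proof.* (a) Take $u=(\ln d)^2/d^2$ and $s^2=1/(d(d+2)u)$. For large $d$ we have $d^{1/d}\le1+s^2$ and $s^2\le(\ln d)^{-2}$. Let the labels be independent of the inputs, with constant mean $m\ge0$ chosen so that

$$L^*(1+s^2)=(1-m^2)(1+s^2)=b .$$

We use the interpolant $f_u$ from Proposition 2.

*Its norm.* By (3) and Plancherel's theorem, the functions $k(n^{-1/d}\,\cdot)$ converge in $L^2(\mathbb R^d)$. Therefore

$$n\mathbb Ek_{12}^2=\int k(n^{-1/d}x)^2\operatorname{vol}\big(\Omega\cap(\Omega+n^{-1/d}x)\big)\,dx\to s^2 .$$

Given the inputs, $|z|^2/n=\xi^TM^2\xi/n$ has mean $L^*\|M\|_F^2/n$ and variance at most $C\|M^2\|_F^2/n^2$. The calculation for (9), with $k'$ replaced by $k$, gives $\mathbb E\|M^2\|_F^2=O(n)$ for fixed $d$. By (7),

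$$\operatorname{Var}(\|M\|_F^2/n)\le C\,\mathbb Ek_{12}^4+Cn\,\mathbb E\big(\mathbb E[k_{12}^2\mid x_1]\big)^2\to0 .$$

Hence $|z|^2/n\to L^*s^2$ in $L^2$. Proposition 2 now gives

$$B(f_u)=L^*\big((\ln d)^{2/d}+d^{4/d}s^2\big)+O_1(1/d)=b+O_1(\ln\ln d/d).$$

*Its loss.* We have $\mathbb E\|h_1\|_2^2\to L^*s^2$, and must show that clipping removes little of this.

Let $h_0$ be the part of $h_1$ in the band $(u,1]$. By (7), $\mathbb E\|h_1-h_0\|_2^2\le d^{-2}$. At each point $x$, the value $h_0(x)$ is a sum of independent centered terms. Their total variance is at most $(\ln d)^{-2}$, and each is bounded by $2(1-T_1/T_u)\le C\ln d/d$. Bernstein's inequality gives

$$\Pr(|h_0(x)|>t)\le2\exp\Big(-\frac{t^2}{2(\ln d)^{-2}+Ct\ln d/d}\Big).$$

Put $c=b_0/4$, so that $c\le1-m$. Integrating the tail gives $\mathbb E[h_0(x)^2;|h_0(x)|>c]\le C/d$. By Proposition 2,

$$\begin{aligned}\mathbb EL(f_u)&\ge L^*+\mathbb EP\min\big((f_u-m)^2,c^2\big)\\&\ge L^*+\mathbb EP\min(h_0^2,c^2)-C/d\\&\ge L^*(1+s^2)-C/d=b-C/d .\end{aligned}$$

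Theorem 1 gives $\mathbb E(L(f_u)-b)_+\le C\varepsilon$. These two estimates prove (a).

(b) Let all labels equal one. Choose $A\subset\Omega$ of volume $b$ and put $\zeta=(1+1/d)\mathbf 1_A$. The function $1-\zeta$ has error $b$ and absolute value at least $1/d$. Choose $m_0\in C_c^\infty$ with $\|m_0-(1-\zeta)\|_2\le d^{-2}$, and set

$$h_2=\sum_i\zeta(x_i)k'(\cdot-x_i),\qquad w_i=\sum_{j\ne i}k'_{ij}\zeta(x_j).$$

Put $\mu=n\int k'(\cdot-x)\zeta(x)\,dx$. By (7), $\|\mu\|_2\le Cd^{-3}$ and

$$\mathbb E[w_1^2\mid x_1,x_2]\le C\big((k'_{12})^2+d^{-4}+\mu(x_1)^2\big).$$

By (8), a function $h_3$ with $B(h_3)=O_1(d^{-2})$ takes the values $(1-\zeta-m_0)(x_i)-w_i$. Then $f=m_0+h_2+h_3$ interpolates. Moreover,

$$B(h_2)=\frac T{nT_{d^2}}\sum_i\zeta(x_i)\big(\zeta(x_i)+w_i\big)=b+O_1(\ln d/d),$$

and the same estimate follows for $B(f)$.

Finally, $\|h_2\|_2^2\le B(h_2)/d^3$. By Chebyshev's inequality and the support bound for $h_3$, we have $|f-(1-\zeta)|<1/d$ outside a set of measure $O_1(1/d)$. This proves (b). ∎

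Call a sequence of nondecreasing functions $\Psi_n\ge0$ a *norm bound for $L$* if the following holds for every $P$ with uniform marginal and all large $n$. With probability at least $0.9$, every interpolant satisfies $L(f)\le\Psi_n(B(f))$. Define a norm bound for $\operatorname{err}$ in the same way. The functions may depend on $d$, $\sigma$ and $\Omega$, and need not have the form (1).

**Corollary 2.** *Suppose that $P_X$ has a density bounded by $D$ and that $L^*\ge b_0>0$. For all large $n$, with probability at least $0.9$, any given norm bound for $L$ satisfies*

$$\Psi_n(B(f^*))\ge L^*\Big(1+\frac{\ln d}d\Big)-C\varepsilon,$$

*and any given norm bound for $\operatorname{err}$ satisfies*

$$\Psi_n(B(f^*))\ge L^*-C\frac{\ln d}d .$$

*Here $C$ depends only on $D$ and $b_0$. The bound of Theorem 1 attains both values, up to errors of the same orders.*

*Proof.* By Theorem 2, with probability at least $0.9$ we have $B(f^*)\ge b':=d^{1/d}L^*-C_1\varepsilon$.

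Apply Theorem 3(a) with $b_0/2$ in place of $b_0$. For a suitable $C_2$, with probability at least $1/2$, both $B(f)$ and $L(f)$ lie within $C_2\varepsilon$ of $b$. Take $b=b'-C_2\varepsilon$. This event intersects the event on which $\Psi_n$ is valid. Hence $\Psi_n(b')\ge b'-2C_2\varepsilon$, and monotonicity proves the first claim.

If this choice of $b$ is below $b_0/2$, then $\varepsilon$ is bounded below and the claim holds trivially for large $C$.

The second claim follows in the same way from Theorem 3(b), starting from $b'=L^*-C_1\varepsilon$. Attainment follows from Theorems 1 and 2 and from (2). ∎

**Remark.** The proofs locate the gap. The minimum norm is essentially attained by fitting the noise with frequencies above $u=1/d$. The interpolant in Theorem 3(a) also uses frequencies down to about $u=1/d^2$, and a bound that sees only the norm must allow for it. By (3), the two spectral masses differ by the factor $d^{1/d}$.

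## Appendix A. Estimates for the Three Bands

**Proof of Lemma 1.** Enlarge $Q$ about its center by the factor $1+1/d$. Choose a smooth $\chi$, supported inside the larger cube and equal to one on $Q$. Expand $\chi f$ in a Fourier series on the larger cube.

Define $R$ by $V_dR^d=un$, and keep the frequencies with $|\omega|\le(1+1/d)R$. There are at most $(e^2+o(1))\operatorname{vol}(Q)un$ of them.

We have $\int|\hat f|\le\|f\|$, and $\hat\chi$ decays rapidly. Each discarded coefficient is therefore at most $c_N\|f\||\omega|^{-N}$ for every $N$, with $c_N$ independent of $n$ and $f$. For large $N$ and $n$, their sum is at most $n^{-2}\|f\|$. ∎

**Proof of Lemma 2.** *The partition.* Translate the dyadic grid so that its faces carry no mass. Let $\rho$ be the density of the absolutely continuous part of $P_X$, and fix a Lebesgue null set carrying the singular part. For a cube meeting $\Omega$, put

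$$\rho_Q=\max\big(1,P_X(Q)/\operatorname{vol}(Q)\big).$$

Call $Q$ heavy if $\rho_Q\ge d^{4d}$, and light otherwise. Let $A_0$ consist of the heavy cubes, together with those points of light cubes that lie outside the null set and satisfy $\rho\le2\rho_Q$.

As the grid is refined, differentiation of measures gives $\rho_Q\to\max(1,\rho)$ Lebesgue almost everywhere. It also gives $\rho_Q\to\infty$ almost everywhere for the singular part. We can therefore fix a generation in which $P_X(A_0)>1-d^{-2}$ and the cubes have total volume at most two. Then $\sum_Q\rho_Q\operatorname{vol}(Q)\le3$.

Choose smooth functions $0\le\chi_Q\le1$, each supported inside its cube, so that $A=A_0\cap\bigcup_Q\{\chi_Q=1\}$ has probability at least $1-d^{-2}$.

*Localization.* Let $\Lambda$ be the Fourier multiplier $S^{-1/2}$, so that $\|f\|=\|\Lambda f\|_{L^2(dx)}$. The commutator $[\Lambda,\chi_Q]$ is a pseudodifferential operator of order one less than $\Lambda$. Consequently, if $f'$ has spectrum in $|\omega|\ge R$,

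$$\|\chi_Qf'\|\le\|\chi_Q\Lambda f'\|_{L^2(dx)}+c\|f'\|/R,$$

with $c$ independent of $R$ and $f'$. There are finitely many cubes and $\sum_Q\chi_Q^2\le1$. For a large fixed $R$, it follows that

$$\sum_Q\|\chi_Qf'\|^2\le\Big(1+\frac1{4d}\Big)\|f'\|^2 .$$

Let $f'$ be the part of $f$ above this radius. On $A\cap Q$ we have $f=(f-f')+\chi_Qf'$.

*The bands.* On each cube, apply Lemma 1 to the sum of $f-f'$ and the part of $\chi_Qf'$ below $u=\rho_Q\varepsilon^2$. The resulting spaces have total dimension at most $24\varepsilon^2n$. Include them in $W$. The approximation error is $o(1)$, because $\|f\|^2\le4n/T$.

Define $K_1$ and $K_2$ to vanish off $A$ and between different cubes. On $A\cap Q$ for a light cube, set

$$K_1=K_{(\rho_Q\varepsilon^2,\ \rho_Qd]},\qquad K_2=K_{(\rho_Qd,\infty)} .$$

The four required bounds follow from (3), since $\rho_Q\ge1$ and the density on $A\cap Q$ is at most $2\rho_Q$.

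On the heavy cubes put $K_1=0$. The kernel with blocks $K_{(\rho_Q\varepsilon^2,\infty)}$ on these cubes has diagonal at most $Td^{-4}$. The quadratic form $h\mapsto Ph^2$ on its RKHS thus has trace at most $Td^{-4}$. Add its top $\lceil\varepsilon^2n\rceil$ eigenfunctions to $W$. Define $K_2$ on the union of the heavy cubes as the kernel of their orthogonal complement, treating that union as a single block. This block has diagonal at most $Td^{-4}$, and $n\lambda\le Td^{-4}/\varepsilon^2\le Td^{-2}$.

Restricting a function does not increase its norm. Orthogonality and the localization inequality therefore give $b_1+b_2\le(1+\frac1{4d})B(f)\le B(f)+1/d$. ∎

**Proof of Lemma 3.** Normalize to $t=1$. Then

$$n\iint k^2\,dP_XdP_X\le n\lambda(k)\int k(x,x)\,dP_X\le\delta^2 .$$

Let $M$ be the Gram matrix with zero diagonal, and let $\|M\|_\square$ be the maximum of $a^TMa'$ over $a,a'\in[-1,1]^n$. We bound it by the decoupling and symmetrization method used for cut norms in [RV07].

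For a finite measure $\mu$ and a function $|a|\le1$, put $F_a=\int a(x)k(x,\cdot)\,d\mu(x)$. For at most $n$ independent inputs $x_j$ and independent random signs $\tau_j$, symmetrization and contraction give

$$\mathbb E\sup_a\sum_j|F_a(x_j)|\le n\sup_aP|F_a|+2\int\mathbb E\Big|\sum_j\tau_jk(x,x_j)\Big|\,d\mu(x).$$

Fix $I\subset\{1,\dots,n\}$. Apply this to the points outside $I$, conditionally on those in $I$, with $\mu=\sum_{i\in I}\delta_{x_i}$. The second term has expectation at most $2n\delta$. By duality, the first term equals

$$\sup_{|a'|\le1}\sum_{i\in I}\Big|n\int a'(x)k(x,x_i)\,dP_X(x)\Big| .$$

A second application, with $\mu=nP_X$, bounds its expectation by $n^2\lambda(k)+2n\delta\le3n\delta$. The matrix $M$ is four times the average of its $I\times I^c$ blocks over a uniformly random $I$. Hence $\mathbb E\|M\|_\square\le20n\delta$.

Now clip $h(x_i)$ to $[-3,3]$ to obtain $a_i$. Put $\alpha=|a|^2/n$ and $e=9\|M\|_\square/n$. The reproducing property gives

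$$n\alpha\le\sum_ia_ih(x_i)\le\|h\|_k\sqrt{n(\alpha+e)} .$$

This implies $\alpha\le\|h\|_k^2/n+e$. Thus $\sup_h\big(P_n\min(h^2,9)-\|h\|_k^2/n\big)$ has expectation at most $C\delta$. Changing one input changes it by at most $9/n$, so McDiarmid's inequality completes the proof. ∎

**Proof of Lemma 4.** We use two standard results.

First, a bounded monotone function composed with an affine family of dimension $q\ge1$ gives a VC-subgraph class. For every probability measure, its $L^2$ covering number at radius $\delta\le1$ is at most

$$(C/\delta)^{Cq} \tag{10}$$

[vdVW96, Section 2.6]. The same estimate holds for differences of two such classes.

Second, for a subset $F$ of a Euclidean space, define

$$\gamma_2(F)=\inf\sup_{f\in F}\sum_{j\ge0}2^{j/2}\operatorname{dist}(f,F_j),$$

where the infimum is over subsets with $|F_0|=1$ and $|F_j|\le2^{2^j}$. Up to absolute factors, $\gamma_2(F)$ equals the Gaussian width of $F$ and bounds its Rademacher width from above [Tal14, Chapter 2].

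Symmetrize, condition on the sample, and use the $L^2(P_n)$ distance. The ball $\{r(g)\le r\}$ has Gaussian width at most $r\sqrt n$. Choose sets $G_j$ witnessing $\gamma_2\le Cr\sqrt n$ for this ball.

Let $q=\max(1,\dim W)$. For each $g\in G_j$, (10) covers $\{\Delta(y(p+g+w)):p\in W\}$ with $2^{2^j}$ points, at radius $C2^{-2^j/(Cq)}$. The union of these covers has at most $2^{2^{j+1}}$ points, and we use it as $F_{j+1}$. The full class then has

$$\gamma_2\le Cr\sqrt n\operatorname{Lip}\Delta+C\sum_j2^{j/2}2^{-2^j/(Cq)}\le C\big(r\sqrt n\operatorname{Lip}\Delta+\sqrt q\big).$$

Dividing by $\sqrt n$ proves the bound in expectation. McDiarmid's inequality gives it with high probability. ∎

## Appendix B. Exact Interpolation of Residuals

**Proof of Lemma 5.** We compare $K$ with compactly supported positive definite functions, a method familiar from eigenvalue bounds for distance matrices such as [Bal92].

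Let $H_a$ be the self-convolution of the indicator of a ball of radius $a$, normalized so that $H_a(0)=1$. Its Fourier transform is $J_{d/2}(2\pi a|\omega|)^2/(V_d|\omega|^d)$. Put

$$q_\delta=\frac8{\delta^2}\int_0^{\delta/2}aH_a\,da .$$

Then $0\le q_\delta\le q_\delta(0)=1$, and $q_\delta$ vanishes for $|x|\ge\delta$.

For $\nu\ge1/2$, Weber's integral and the inequality $I_\nu(t)\le I_{1/2}(t)\le e^t/\sqrt{2\pi t}$ [DLMF, Sections 10.22 and 10.37] give

$$\int_0^XtJ_\nu(t)^2\,dt\le e\int_0^\infty te^{-t^2/X^2}J_\nu(t)^2\,dt=\frac{eX^2}2e^{-X^2/2}I_\nu(X^2/2)\le X .$$

Taking $X=\pi\delta|\omega|$ yields

$$0\le\hat q_\delta(\omega)\le\frac2{\pi\delta V_d|\omega|^{d+1}} .$$

Define $\delta_0$ by $nV_d\delta_0^d=1$. From (3) and $V_d^{2/d}\le2\pi e/d$, we obtain $T\hat q_\delta/S_0\le C\delta_0/\delta$.

Outside a fixed ball we have $S\ge S_0/2$. Inside it, $S$ is bounded below, while $\hat q_\delta\le1/n$ for $\delta\le\delta_0$. Thus, for large $n$ and all $\delta\le\delta_0$,

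$$T\hat q_\delta/S\le C\delta_0/\delta .$$

Let $j_i\ge1$ be the smallest integer for which $2^{-j_i}\delta_0$ does not exceed the distance from $x_i$ to its nearest neighbor. Set

$$h^{(j)}=\sum_{i:\,j_i=j}w_i\,q_{2^{-j}\delta_0}(\cdot-x_i),\qquad h=\sum_jh^{(j)} .$$

Then $h(x_i)=w_i$, and the support of $h$ has volume at most $2^{-d}$.

Within the $j$th group, the Gram matrix of $q=q_{2^{-j}\delta_0}$ is the identity. Hence

$$T\|h^{(j)}\|^2=\int\Big|\sum_{j_i=j}w_ie^{-2\pi i\omega\cdot x_i}\Big|^2\,\frac{T\hat q^2}S\,d\omega\le C2^j\sum_{j_i=j}w_i^2 .$$

The triangle and Cauchy–Schwarz inequalities give $B(h)\le Cn^{-1}\sum_i4^{j_i}w_i^2$.

Finally, $4^{j_i}\le4+\sum_{l\ne i}\phi(x_i-x_l)$, where

$$\phi(x)=4(\delta_0/|x|)^2\,\mathbf 1_{|x|<\delta_0/2},\qquad n\int\phi=\frac{16d}{d-2}\,2^{-d}.\qquad∎$$
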